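# Distributional Matrix Completion Is Stable Exactly in the Metrics Dominated by a Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask in which metrics a matrix of probability distributions can be completed. Our only structural assumption is that, for each event, the matrix of its probabilities is within $\varepsilon$ of rank $r$. For every integral probability metric $d$ generated by a totally bounded function class, we determine the minimax risk for large matrices, up to factors depending on the rank and the number of samples per entry. The risk is the sum of a sampling term and the floor
$$\omega(\varepsilon)=\inf_K\ \sup\{d(P,Q):\mathrm{MMD}_K(P,Q)\le\varepsilon\},$$
where $K$ ranges over normalized kernels. An estimator based on kernel mean embeddings attains this floor up to an absolute constant. Consequently, an error proportional to $\varepsilon$ is achievable if and only if $d$ is bounded by a multiple of a maximum mean discrepancy. We compute the rates for the total variation, Wasserstein and Kolmogorov distances.

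## 1 Introduction

Matrix completion uses low rank to estimate the missing cells of a table, and its scalar theory is well developed (e.g., Keshavan et al., 2010). In many tables, a cell holds a sample from a distribution. In the taxi data of Wang and Wong (2026), for example, the target in each cell is the law of the daily trip count between two locations. To judge an imputed cell, one must choose a metric on distributions. The Kolmogorov distance suits an analyst interested in tail probabilities, and the Wasserstein distance suits one with a Lipschitz cost.

Each existing method is tied to one metric. Feitelberg et al. (2024) use nearest neighbors in the one-dimensional Wasserstein space. Choi et al. (2024) use nearest neighbors in the maximum mean discrepancy (MMD). Wang and Wong (2026) assume that the kernel mean embeddings (KMEs) of the entries form a tensor of low Tucker rank, and they prove upper bounds in MMD. They adopt the embedding because it replaces distributions by unconstrained elements of a Hilbert space.

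Wang and Wong observe that their model makes every expectation matrix low rank. This suggests a model that involves no kernel: for each event, the matrix of its probabilities is within $\varepsilon$ of rank $r$, with factors that may depend on the event. Scalar completion then recovers the probabilities of any single event to accuracy about $\varepsilon$. *In which metrics can the distributions themselves be recovered to that accuracy, and how much is lost in the others?*

Although the question does not mention kernels, the answer does. With $n$ observed entries per row of a large square matrix, the minimax risk has order
$$\omega(\varepsilon)+R(n)$$
when the rank and the number of samples per entry are bounded. Here $R(n)$ is the rate for learning one distribution from $n$ samples, and $\omega$ is the modulus of continuity of the metric with respect to the best possible MMD. The two terms can behave very differently. For the Kolmogorov distance on $q$ points they are $\varepsilon\log q$ and $n^{-1/2}$. For the Wasserstein distance on $[0,1]^D$, the first is $\varepsilon$, $\varepsilon\sqrt{\log(1/\varepsilon)}$ or $\varepsilon^{2/D}$, according as $D=1$, $D=2$ or $D\ge3$.

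Several ingredients are classical. Gaussian sign rounding and the duality between kernels and random measures come from the theory around Grothendieck's inequality and Pietsch's factorization theorem (Alon and Naor, 2006; Pisier, 2012). Moduli of continuity have a long history in minimax theory (Donoho and Liu, 1991). Our $\omega$ is a close relative of the approximate factorization norm (Linial and Shraibman, 2009), which Edmonds et al. (2020) showed to govern noninteractive locally private query release. Vayer and Gribonval (2023) compare Wasserstein distances with kernel norms. To our knowledge, neither the minimax rates for general metrics nor the resulting characterization of MMD has appeared before.

## 2 Problem Setup

Let $\mathcal X$ be a measurable space with measurable points, and let $\rho=(\rho_{ij})$ be an $m_1\times m_2$ matrix of distributions on $\mathcal X$. The observation indicators $T_{ij}$ are independent Bernoulli variables with known mean $p$. When $T_{ij}=1$, we see $N\ge1$ independent draws from $\rho_{ij}$, with empirical measure $\bar\rho_{ij}$. The draws are independent across entries and independent of $T$.

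For a class $\mathcal F$ of bounded measurable functions and a finite signed measure $\nu$, put $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,d\nu|$. The associated integral probability metric is $\|P-Q\|_{\mathcal F}$, and its diameter is denoted by $b$. After subtracting constants, we may assume that every $f\in\mathcal F$ vanishes at a fixed point $x_0$. We write $|\nu|$ for the total variation norm, so that $|P-Q|\le2$. The loss of an estimator is $\|\hat\rho-\rho\|_{\rm av}$, where
$$\|\Delta\|_{\rm av}=\frac1{m_1m_2}\sum_{i,j}\|\Delta_{ij}\|_{\mathcal F}.$$

Throughout, a *kernel* is a function $K(x,y)=\langle\phi(x),\phi(y)\rangle$ with $\phi$ a measurable map into the unit sphere of $\ell_2$. Any bounded measurable kernel with a separable feature space takes this form after we rescale it and append the feature $\sqrt{1-K(x,x)}$. Appending a feature cannot decrease the MMD. The KME of $P$ is $\int\phi\,dP$. We put $\|\nu\|_K=\|\int\phi\,d\nu\|$, so that $\mathrm{MMD}_K(P,Q)=\|P-Q\|_K$.

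**Definition 2.1.** The *kernel modulus* of $\mathcal F$ is $\omega(t)=\inf_K\omega_K(t)$, where
$$\omega_K(t)=\sup\{\|P-Q\|_{\mathcal F}:\|P-Q\|_K\le t\}.$$
For $s>0$ and $l=\lceil s\rceil$, the *sampling rate* of $\mathcal F$ is
$$R(s)=\sup_{x_1,y_1,\dots,x_l,y_l}\mathbb E\Big\|\frac1l\sum_{a=1}^l\sigma_a(\delta_{x_a}-\delta_{y_a})\Big\|_{\mathcal F},$$
where the $\sigma_a$ are independent uniform signs.

By symmetrization, $R(l)$ bounds the expected distance between any distribution and the empirical measure of $l$ draws from it.

## 3 Low Rank Modeling

For a bounded measurable function $f$, let $A_f=(\int f\,d\rho_{ij})$ be its expectation matrix. For an event $B$, write $A_B=(\rho_{ij}(B))$. Let $\mathrm{tail}_r(A)$ be the Frobenius distance from $A$ to the matrices of rank at most $r$.

**Definition 3.1.** For $1\le r\le\min(m_1,m_2)$ and $0\le\varepsilon\le1$, the class $\mathcal C(r,\varepsilon)$ consists of all $\rho$ such that
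$$\mathrm{tail}_r(A_B)\le\varepsilon\sqrt{m_1m_2}\qquad\text{for every event }B.$$

Consider a kernel whose embedding is injective on signed measures, such as the Gaussian kernel. Linear relations among the rows or columns of the KME matrix then hold for $\rho$ itself. Hence Tucker rank $(r_1,r_2,r_3)$ implies $\rho\in\mathcal C(\min(r_1,r_2),0)$.

The converse fails. The matrix $\rho_{ij}=(P_i+Q_j)/2$ belongs to $\mathcal C(2,0)$. If all the $P_i$ and $Q_j$ are linearly independent, its first two Tucker ranks are $m_1$ and $m_2$.

This example is the sum of a part with low row rank and a part with low column rank. Every member of $\mathcal C(r,\varepsilon)$ is approximately such a sum. Below, real matrices act on matrices of measures by ordinary matrix multiplication, and $\Pi^\perp=I-\Pi$.

**Theorem 3.2.** For every $\rho\in\mathcal C(r,\varepsilon)$, there are orthogonal projections $\Pi_1,\Pi_2$ of rank at most $40(r+1)$ such that, for all kernels $K$ simultaneously,
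$$\frac1{m_1m_2}\sum_{i,j}\big\|(\Pi_1^\perp\rho\,\Pi_2^\perp)_{ij}\big\|_K^2\le(24\varepsilon)^2.$$

Thus factors chosen separately for each event can be replaced by common ones. For $\varepsilon=0$, this follows from a lemma of Flanders (1962) on spaces of matrices of bounded rank. Related row and column decompositions occur in noncommutative Khintchine inequalities (Pisier and Ricard, 2017; Cadilhac, 2019). Our proof combines sign rounding with operator scaling (Gurvits, 2004; Franks et al., 2023) and a fourth-moment argument in the spirit of Haagerup and Musat (2007).

## 4 Estimation

Both of our estimators start from the unbiased matrix of measures $Y_{ij}=T_{ij}\bar\rho_{ij}/p$.

The first estimator completes the probabilities of random events and then averages. Fix a kernel with feature map $\phi$, and let $\mu_{ij}=\int\phi\,d\rho_{ij}$. For independent standard Gaussian variables $\xi=(\xi_a)$, define
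$$B_\xi=\Big\{x:\ \limsup_{l\to\infty}\sum_{a\le l}\xi_a\phi_a(x)>0\Big\}.$$
Given scalar estimators $\hat A_B$, measurable jointly in $\xi$ and the data when $B=B_\xi$, set
$$\hat\mu_{ij}=\sqrt{2\pi}\,\big(\mathbb E_\xi[\hat A_{B_\xi}(i,j)\,\xi_a]\big)_{a\ge1}.\tag{1}$$

**Proposition 4.1.** For any sampling design and any such scalar estimators,
$$\mathbb E\sum_{i,j}\|\hat\mu_{ij}-\mu_{ij}\|^2\le2\pi\sup_B\mathbb E\|\hat A_B-A_B\|_F^2.$$

From now on, $\hat A_B$ is a best rank-$r$ approximation of the matrix $(Y_{ij}(B))$. The *kernel estimator* $\hat\rho^K_{ij}$ is a distribution whose KME is nearest to $\hat\mu_{ij}$.

The second estimator follows the minimum-distance principle of Yatracos (1985). Define the seminorm
$$\|\Delta\|_\square=\frac1{m_1m_2}\max\Big\{\max_{\|w\|_\infty\le1}\sum_j\Big\|\sum_iw_i\Delta_{ij}\Big\|_{\mathcal F},\ \max_{\|w\|_\infty\le1}\sum_i\Big\|\sum_jw_j\Delta_{ij}\Big\|_{\mathcal F}\Big\}.$$
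The *minimum-distance estimator* $\tilde\rho$ minimizes $\|Y-\rho'\|_\square$ over $\rho'\in\mathcal C(r,\varepsilon)$.

Both minimizations take place over separable sets. We use measurable approximate minimizers, with tolerances small enough to be absorbed in the bounds below.

## 5 Theoretical Guarantees

Let $m=\min(m_1,m_2)$, $M=\max(m_1,m_2)$ and $n=mp$. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise. The minimax risk is
$$\mathfrak M(r,\varepsilon)=\inf_{\hat\rho}\sup_{\rho\in\mathcal C(r,\varepsilon)}\mathbb E\|\hat\rho-\rho\|_{\rm av}.$$

**Assumption 5.1.** The class $\mathcal F$ is totally bounded in the supremum norm, and $b>0$.

**Assumption 5.2.** We have $p\le1/2$ and $n\ge\log(m_1+m_2)$.

Assumption 5.1 covers every nonzero bounded integral probability metric on a finite set. It also covers Lipschitz balls, Hölder balls and continuous kernels on compact metric spaces. Both assumptions are in force throughout this section.

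**Theorem 5.3 (Upper bounds).** Let $\rho\in\mathcal C(r,\varepsilon)$.

(a) For every kernel $K$,
$$\frac1{m_1m_2}\sum_{i,j}\mathbb E\|\hat\rho^K_{ij}-\rho_{ij}\|_K^2\lesssim\varepsilon^2+\frac rn,\qquad
\mathbb E\|\hat\rho^K-\rho\|_{\rm av}\lesssim\omega_K\Big(\varepsilon+\sqrt{r/n}\Big).$$

(b) The minimum-distance estimator satisfies $\mathbb E\|\tilde\rho-\rho\|_{\rm av}\lesssim r^2\{\omega(\varepsilon)+R(n)\}$.

At $\varepsilon=0$, the first bound in (a) applies to a larger class than the exact low-rank bound of Wang and Wong (2026), and it has no logarithmic factor. Their bound holds with high probability and allows unknown, unequal sampling probabilities.

For a finite set $S\subset\mathcal X$, let $\omega^S$ be the kernel modulus computed on the sample space $S$. For $\varepsilon>0$, let $q(\varepsilon)$ be the least size of a set $S$ with $\omega^S(\varepsilon)\ge\omega(\varepsilon)/2$, and put $q(0)=0$. This number is finite by Lemma A.1, and it is at most $|\mathcal X|$.

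**Theorem 5.4 (Lower bounds).** There is an absolute constant $C_0$ for which the following hold.

(a) If $M\ge C_0\,q(\varepsilon)$, then $\mathfrak M(r,\varepsilon)\ge\omega(\varepsilon)/32$. This remains true if the observed distributions are revealed exactly.

(b) We have $\mathfrak M(r,\varepsilon)\ge R(nN/r)/16$.

Combining the two theorems gives the minimax rate.

**Corollary 5.5.** Suppose that $M\ge C_0\,q(\varepsilon)$.

(a) For every $\mathcal F$,
$$N^{-1}\{\omega(\varepsilon)+R(n)\}\lesssim\mathfrak M(r,\varepsilon)\lesssim r^2\{\omega(\varepsilon)+R(n)\}.$$

(b) If $\varepsilon^2\ge r/n$, then $\mathfrak M(r,\varepsilon)\asymp\omega(\varepsilon)$, for all $r$ and $N$.

(c) If $\omega(s^{-1/2})\le cR(s)$ for all $s\ge1$, then $\mathfrak M(r,\varepsilon)\asymp\omega(\varepsilon+\sqrt{r/n})$, with constants depending only on $c$ and $N$.

In (b) and (c), a kernel estimator attains the rate.

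Finally, we identify the metrics in which completion is *stable*, meaning that the limiting risk is at most a constant times $\varepsilon$. Define
$$\Gamma=\inf\{\gamma:\text{ some kernel }K\text{ satisfies }\|P-Q\|_{\mathcal F}\le\gamma\,\mathrm{MMD}_K(P,Q)\text{ for all }P,Q\},$$
with $\inf\emptyset=\infty$.

**Theorem 5.6 (Stable metrics).** Fix $r$, $N$ and $p$, and let $m_1=m_2=m$. Then
$$\sup_{0<\varepsilon\le1}\ \limsup_{m\to\infty}\frac{\mathfrak M(r,\varepsilon)}{\varepsilon}\asymp\Gamma.$$
In particular, completion is stable if and only if the metric is dominated by a multiple of an MMD.

**Remark 5.7.** Outside cases (b) and (c) of Corollary 5.5, we do not determine the sharp dependence on a growing rank. Nor do we determine the sampling term when $N$ grows. We make no claim that $\tilde\rho$, or the best kernel for a general metric, can be computed efficiently.

## 6 Application to Standard Metrics

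**Proposition 6.1.** For $0<t\le1$ and $s\ge1$, the following orders hold. The entries for $\omega$ and $R$ are capped at 1. In the Wasserstein rows, the constants may depend on $D$.

| Metric | $\omega(t)$ | $R(s)$ | $\Gamma$ |
|---|---|---|---|
| Total variation on $q\ge2$ points | $t\sqrt q$ | $\sqrt{q/s}$ | $\sqrt q$ |
| $W_1$ on $[0,1]$ | $t$ | $s^{-1/2}$ | $1$ |
| $W_1$ on $[0,1]^2$ | $t\sqrt{\log(2/t)}$ | $\sqrt{\log(2s)/s}$ | $\infty$ |
| $W_1$ on $[0,1]^D$, $D\ge3$ | $t^{2/D}$ | $s^{-1/D}$ | $\infty$ |
| Kolmogorov on $\{1,\dots,q\}$, $q\ge3$ | $t\log q$ | $s^{-1/2}$ | $\log q$ |
| Largest difference of mixed moments on $\{\pm1\}^D$ | $t\,2^{D/2}$ | $\sqrt{D/s}$ | $2^{D/2}$ |

The first four rows fall under Corollary 5.5(c), so their rates are also sharp in $r$.

The last two rows show that a metric can be easy for sampling and hard for completion. On the cube, $O(D)$ samples estimate all mixed moments of one distribution to constant accuracy. Yet a deviation of order $2^{-D/2}$ from low rank already forces a constant completion error. Similarly, restricting to $\lfloor M/C_0\rfloor$ points of the real line shows that the Kolmogorov risk there is at least of order $\min(1,\varepsilon\log M)$ for large $M$. For fixed $\varepsilon>0$, this floor rises as the matrix grows.

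## Appendix A: Proof

Lemmas A.1–A.4 are stated and proved in Section A.6.

### A.1 Proof of Theorem 3.2

Put $r'=r+1$ and $e=2\varepsilon\sqrt{m_1m_2}$. A sign function $f=2\cdot1_B-1$ has $A_f=2A_B-\mathbf 1\mathbf 1^\top$. Therefore
$$\mathrm{tail}_{r'}(A_f)\le e\qquad\text{for all measurable }f:\mathcal X\to\{\pm1\}.\tag{2}$$
We deduce from (2) that some projections of rank at most $40r'$ satisfy
$$\sum_{i,j}\|(\Pi_1^\perp\rho\,\Pi_2^\perp)_{ij}\|_K^2\le144e^2\qquad\text{for all }K.\tag{3}$$

*Step 1: reductions.* The admissible pairs of projections form a compact set. The case $e=0$ therefore follows from the case $e>0$ by taking a limit.

It also suffices to treat finite $\mathcal X$. Indeed, fix a finite measurable partition, and consider the pairs that satisfy (3) for all feature maps constant on its cells. By the finite case, they form a nonempty closed set, and this set shrinks under refinement. By compactness, one pair works for all partitions. Every feature map is a pointwise limit of simple feature maps, so dominated convergence gives (3).

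Finally, (2) and (3) are homogeneous. We rescale the measures so that $e^2=5r'/9$.

*Step 2: scaling.* The kernels are now the correlation matrices indexed by $\mathcal X$, which form a compact convex set. For positive semidefinite $U,V$ of sizes $m_1,m_2$, define
$$\Phi(U,V,K)=\mathbb E\,\mathrm{tr}(UA_gVA_g^\top),\qquad g\sim\mathcal N(0,K).$$
This function is nonnegative and linear in each argument. The left side of (3) equals $\Phi(\Pi_1^\perp,\Pi_2^\perp,K)$.

Over positive definite $U,V$, minimize
$$\max_K\big\{\Phi(U,V,K)+\mathrm{tr}\,U-\log\det U+\mathrm{tr}\,V-\log\det V\big\}.$$
The sublevel sets are compact, so a minimizer $(U,V)$ exists.

The maximizing kernels at $(U,V)$ form a compact convex set. The gradient in $(U,V)$ of the expression in braces is affine in $K$, so the corresponding gradients also form a compact convex set. This set contains zero. Otherwise, strict separation would give a direction with negative inner product against all these gradients, and Danskin's formula would contradict minimality.

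Fix a maximizing $K$ with zero gradient, and let $g\sim\mathcal N(0,K)$. Then
$$U^{-1}=I+\mathbb E[A_gVA_g^\top],\qquad V^{-1}=I+\mathbb E[A_g^\top UA_g].$$
In particular, $U\preceq I$ and $V\preceq I$. The Gaussian matrix $G=U^{1/2}A_gV^{1/2}$ satisfies $\mathbb EGG^\top=I-U$ and $\mathbb EG^\top G=I-V$. Hence
$$\tau:=\max_{K'}\Phi(U,V,K')=\mathbb E\|G\|_F^2=\mathrm{tr}(I-U)=\mathrm{tr}(I-V).\tag{4}$$

*Step 3: $\tau\le20r'$.* Write $G=\sum_a\xi_aG_a$ with independent standard Gaussian $\xi_a$. Wick's formula gives
$$\mathbb E\,\mathrm{tr}[(GG^\top)^2]=\mathrm{tr}[(I-U)^2]+\mathrm{tr}[(I-V)^2]+\sum_{a,c}\mathrm{tr}[(G_aG_c^\top)^2]\le3\tau.$$
Here the last sum is at most $\sum_{a,c}\|G_aG_c^\top\|_F^2=\mathrm{tr}[(I-V)^2]$.

Let $H=U^{1/2}A_{\mathrm{sign}(g)}V^{1/2}$. Since $\mathbb E[\mathrm{sign}(g(x))g(y)]=\sqrt{2/\pi}\,K(x,y)$, we have $\mathbb E\langle H,G\rangle=\sqrt{2/\pi}\,\tau$.

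For each sign function $f$, the matrix $ff^\top$ is a kernel. Thus (4) gives $\|H\|_F^2\le\tau$ for every realization. Since $U$ and $V$ are contractions, (2) gives $\mathrm{tail}_{r'}(H)\le e$. Splitting $H$ into its best rank-$r'$ approximation and a remainder, we obtain
$$\langle H,G\rangle\le\sqrt\tau\Big(\sum_{a\le r'}s_a(G)^2\Big)^{1/2}+e\|G\|_F\le\sqrt\tau\,\big(r'\,\mathrm{tr}[(GG^\top)^2]\big)^{1/4}+e\|G\|_F,$$
where $s_a(G)$ are the singular values in decreasing order. If $\tau>0$, taking expectations and dividing by $\tau$ yields
$$\sqrt{2/\pi}\le(3r'/\tau)^{1/4}+e/\sqrt\tau.$$
For $\tau\ge20r'$, the right side is at most $0.15^{1/4}+1/6<0.79<\sqrt{2/\pi}$. Therefore $\tau\le20r'=36e^2$.

*Step 4: thresholding.* Let $\Pi_1$ and $\Pi_2$ be the spectral projections of $U$ and $V$ for the eigenvalues below $1/2$. By (4), each has rank at most $2\tau\le40r'$. Moreover, $\Pi_1^\perp\preceq2U$ and $\Pi_2^\perp\preceq2V$. Thus $\Phi(\Pi_1^\perp,\Pi_2^\perp,K')\le4\tau\le144e^2$ for every kernel $K'$. ∎

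### A.2 Proof of Proposition 4.1 and Theorem 5.3

*Proof of Proposition 4.1.* For each $x$, the sum $\sum_a\xi_a\phi_a(x)$ is standard Gaussian and has covariance $\phi_a(x)$ with $\xi_a$. Hence $\mathbb E_\xi[1_{B_\xi}(x)\xi_a]=\phi_a(x)/\sqrt{2\pi}$. By Fubini's theorem, formula (1) with $A$ in place of $\hat A$ equals $\mu_{ij}$. Since the $\xi_a$ are orthonormal, Bessel's inequality gives
$$\|\hat\mu_{ij}-\mu_{ij}\|^2\le2\pi\,\mathbb E_\xi\big[(\hat A_{B_\xi}(i,j)-A_{B_\xi}(i,j))^2\big].$$
Sum over the entries and average over the data. ∎

*Proof of Theorem 5.3(a).* Fix an event $B$. Write $A=A_B$, $\hat A=\hat A_B$ and $W=Y(B)-A$. Let $A_0$ be a best rank-$r$ approximation of $A$. Expanding $\|Y(B)-\hat A\|_F^2\le\|Y(B)-A_0\|_F^2$ gives
$$\|\hat A-A\|_F^2-\|A_0-A\|_F^2\le2\langle W,\hat A-A_0\rangle\le2\sqrt{2r}\,\|W\|_{\rm op}\big(\|\hat A-A\|_F+\|A_0-A\|_F\big).$$
Thus $\|\hat A-A\|_F\le\mathrm{tail}_r(A)+2\sqrt{2r}\,\|W\|_{\rm op}$.

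We use the following consequence of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). If $W$ has independent centered entries, bounded by $\beta$ and with variances at most $v$, then
$$\mathbb E\|W\|_{\rm op}^2\lesssim Mv+\beta^2\log(m_1+m_2).$$
Here we may take $\beta=v=1/p$, so Assumption 5.2 gives $\mathbb E\|W\|_{\rm op}^2\lesssim M/p$. Therefore
$$\mathbb E\|\hat A-A\|_F^2\lesssim m_1m_2(\varepsilon^2+r/n).$$
Up to the minimization tolerance, $\|\hat\rho^K_{ij}-\rho_{ij}\|_K\le2\|\hat\mu_{ij}-\mu_{ij}\|$. Proposition 4.1 now gives the first bound.

For the second, put $t=\varepsilon+\sqrt{r/n}$. By Lemma A.1(a),
$$\|\hat\rho^K_{ij}-\rho_{ij}\|_{\mathcal F}\le\omega_K(t)\big(1+\|\hat\rho^K_{ij}-\rho_{ij}\|_K/t\big).$$
Average, and apply the Cauchy–Schwarz inequality and the first bound. ∎

*Proof of Theorem 5.3(b).* Up to the tolerance, $\|\tilde\rho-\rho\|_\square\le2\|Y-\rho\|_\square$. Apply Lemmas A.2 and A.3. ∎

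### A.3 Proof of Theorem 5.4

Transposing if necessary, assume that $m_1=M$ and $m_2=m$. We use the fact that $\mathbb E\|z+Z\|\ge\mathbb E\|Z\|$ for any seminorm, any fixed $z$ and any symmetric random element $Z$.

*Part (a).* Since $\omega(0)=0$, we may assume $\varepsilon>0$. Choose $S$ of size $q(\varepsilon)$ with $\omega^S(\varepsilon)\ge\omega(\varepsilon)/2$. Take the distributions $P_i,Q_i$ from Lemma A.4 with $t=\varepsilon$. For independent uniform signs $\sigma_{ij}$, set
$$\rho_{ij}=\frac{P_i+Q_i}2+\sigma_{ij}\frac{P_i-Q_i}2.$$
For every event, the first term contributes a matrix of rank at most one. By Lemma A.4, the second contributes a matrix whose mean squared entry is at most $\varepsilon^2$. Hence $\rho\in\mathcal C(1,\varepsilon)$ for all choices of signs.

Given $T_{ij}=0$, the sign $\sigma_{ij}$ is independent of all observed distributions. The conditional expected error of any estimator at that entry is then at least $\|P_i-Q_i\|_{\mathcal F}/2$. The Bayes risk is therefore at least
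$$(1-p)\,\omega^S(\varepsilon)/8\ge\omega(\varepsilon)/32.$$

*Part (b).* Divide the columns into $r$ groups, each of size at most $2m/r$. Call the intersection of a row with a group a *block*. A matrix that is constant on blocks has at most $r$ distinct columns, so it belongs to $\mathcal C(r,0)$.

Let $l=\lceil4nN/r\rceil$, and fix points $x_a,y_a$ for $a\le l$. Using independent signs for each block, assign to the block the distribution
$$\frac1l\sum_{a=1}^l\Big(\frac{1+\sigma_a}2\delta_{x_a}+\frac{1-\sigma_a}2\delta_{y_a}\Big).$$
Generate each observation by first drawing a uniform index $a$. Reveal the drawn indices and their signs to the estimator, which can only reduce the Bayes risk.

Let $J$ be the set of indices never drawn in a given block. It is independent of the signs. The block yields at most $2nN/r$ observations in expectation. So each index belongs to $J$ with the same probability, which is at least $1/2$.

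Given everything revealed, the signs indexed by $J$ remain independent and uniform. The expected error at any entry of the block is thus at least
$$\mathbb E\Big\|\frac1{2l}\sum_{a\in J}\sigma_a(\delta_{x_a}-\delta_{y_a})\Big\|_{\mathcal F}\ge\frac14\,\mathbb E\Big\|\frac1l\sum_{a=1}^l\sigma_a(\delta_{x_a}-\delta_{y_a})\Big\|_{\mathcal F},$$
by Jensen's inequality over $J$. Taking the supremum over the points gives $R(l)/4$. Since $\lceil nN/r\rceil\le l\le4\lceil nN/r\rceil$, Lemma A.1(c) gives $R(l)\ge R(nN/r)/4$. ∎

### A.4 Proof of Corollary 5.5 and Theorem 5.6

*Proof of Corollary 5.5.* Lemma A.1(c) gives $R(nN/r)\ge R(n/r)/N\ge R(n)/(2N)$. Together with Theorems 5.3(b) and 5.4, this proves (a).

Taking a nearly optimal kernel in Theorem 5.3(a), and using Lemma A.1(a), gives
$$\mathfrak M(r,\varepsilon)\lesssim\omega(\varepsilon+\sqrt{r/n})\le2\max\{\omega(\varepsilon),\omega(\sqrt{r/n})\}.$$
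With Theorem 5.4(a), this proves (b). For (c), note that $\omega(\sqrt{r/n})\le cR(n/r)$ when $r\le n$, while $\omega(\sqrt{r/n})\le b=R(n/r)$ when $r>n$. Now apply both parts of Theorem 5.4. ∎

*Proof of Theorem 5.6.* For fixed $\varepsilon>0$, Corollary 5.5(b) applies for all large $m$. It therefore suffices to show that $\sup_{0<t\le1}\omega(t)/t=\Gamma$. Clearly $\omega(t)\le\Gamma t$.

Conversely, let $\gamma$ be a finite number larger than the supremum. Choose kernels $K_l$ with $\omega_{K_l}(1/l)\le\gamma/l$. By Lemma A.1(a), every $\nu$ of total mass zero satisfies
$$\|\nu\|_{\mathcal F}\le\gamma\max\{|\nu|/(2l),\ \|\nu\|_{K_l}\}.$$
By Lemma A.1(b), there is a countable set $\mathcal X_0$ that is dense for the pseudometric $\|\delta_x-\delta_y\|_{\mathcal F}$. A subsequence of $(K_l)$ converges pointwise on $\mathcal X_0^2$ to a kernel $K$ on $\mathcal X_0$, with feature map $\phi$. Then $\|\nu\|_{\mathcal F}\le\gamma\|\nu\|_K$ for every finitely supported $\nu$ on $\mathcal X_0$ of total mass zero. By the Riesz theorem, each $f\in\mathcal F$ has the form $c_f+\langle h_f,\phi\rangle$ on $\mathcal X_0$, with $\|h_f\|\le\gamma$.

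Let $E$ be the closed span of the $h_f$. Given $x\in\mathcal X$, take $x_l\in\mathcal X_0$ converging to $x$. The projections of $\phi(x_l)$ onto $E$ are bounded, and their inner products with each $h_f$ converge. They therefore converge weakly to some $\psi(x)\in E$ with $\|\psi(x)\|\le1$, and
$$f(x)=c_f+\langle h_f,\psi(x)\rangle\qquad\text{for all }f\in\mathcal F.$$
These identities show that $\psi$ is weakly measurable. It is measurable because $E$ is separable. Appending the feature $\sqrt{1-\|\psi\|^2}$ gives a kernel on $\mathcal X$ which shows that $\Gamma\le\gamma$. ∎

### A.5 Proof of Proposition 6.1

The last column follows from $\Gamma=\sup_{0<t\le1}\omega(t)/t$. Since $R(s)\le3\omega(s^{-1/2})$, the first four rows require only an upper bound on $\omega$ and a lower bound on $R$.

*Total variation.* The identity kernel gives $|\nu|\le\sqrt q\,\|\nu\|_K$. For $R(l)$, distribute the pairs $(x_a,y_a)$ evenly over $\min(l,\lfloor q/2\rfloor)$ disjoint pairs of points, and apply Khintchine's inequality.

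*Wasserstein distance.* Bobkov and Ledoux (2021) prove that, for distributions on $[0,1]^D$ with characteristic functions $\hat P,\hat Q$ and for every $h>0$,
$$W_1(P,Q)\le\Big(\sum_{z\in\mathbb Z^D\setminus\{0\}}a_z|\hat P(z)-\hat Q(z)|^2\Big)^{1/2}+C\sqrt{Dh},\qquad a_z=|z|^{-2}\exp(-2h|z|^2).$$
Put $Z=\sum_za_z$ and $K(x,y)=Z^{-1}\sum_za_z\cos\langle z,x-y\rangle$. Then $\omega_K(t)\le t\sqrt Z+C\sqrt{Dh}$.

For $h\le1$, the sum $Z$ is $O(1)$, $O(\log(2/h))$ or $O(h^{1-D/2})$, according as $D=1$, $D=2$ or $D\ge3$. Take $h=t^2$ in the first two cases and $h=t^{4/D}$ in the third.

For the uniform distribution, the expected $W_1$ error of the empirical measure of $l$ draws is at least of order $l^{-1/2}$, $\sqrt{\log(2l)/l}$ and $l^{-1/D}$ in these three cases (Dudley, 1969; Ajtai et al., 1984). These are lower bounds on $R(l)$.

For the last two rows, we use the following observation. If a matrix $L$ has rows $P_a-Q_a$ on a sample space of $q$ points, then every kernel satisfies
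$$\sum_a\|P_a-Q_a\|_K^2=\mathrm{tr}(LKL^\top)\le q\|L\|_{\rm op}^2.\tag{5}$$

*Kolmogorov distance.* Let $k=\lceil\log_2q\rceil+1$. Use as features the indicators of the dyadic intervals at $k$ levels, divided by $\sqrt k$. An initial segment is a disjoint union of at most $k$ such intervals, so $\|\nu\|_{\mathcal F}\le k\|\nu\|_K$.

The lower bound is a Hilbert-matrix argument of the kind used for margins of thresholds (Forster et al., 2003). Put $h=\lfloor q/3\rfloor$ and $Z=\sum_{l\le h}1/l$. For $h<a\le2h$, define
$$P_a=\frac1Z\sum_{l=1}^h\frac{\delta_{a-l}}l,\qquad Q_a=\frac1Z\sum_{l=1}^h\frac{\delta_{a+l}}l.$$
Each pair is at Kolmogorov distance 1. The matrix $L$ is a submatrix of a convolution operator whose symbol has modulus $2Z^{-1}|\sum_{l\le h}\sin(l\theta)/l|\le4/Z$. By (5), every kernel has a pair with MMD at most $C/\log q$. Lemma A.1(a) gives $\omega(t)\gtrsim\min(1,t\log q)$.

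For the upper bound on $R$, sort the $x_a$ and the $y_a$ separately and apply Doob's maximal inequality. The lower bound is in Lemma A.1(c).

*Mixed moments.* Here $q=2^D$, and $\mathcal F$ consists, up to constants, of the characters $\chi_I(x)=\prod_{c\in I}x_c$. The identity kernel gives $\omega(t)\le t\sqrt q$.

For $I\ne\emptyset$, the distributions $(1\pm\chi_I)/q$ are at distance 2. Orthogonality of the characters gives $\|L\|_{\rm op}=2/\sqrt q$. By (5), some pair has MMD at most $2/\sqrt{q-1}$, which proves the matching lower bound.

The maximal inequality for $2^D$ sub-Gaussian variables gives $R(l)\lesssim\sqrt{D/l}$. For the reverse bound, take every $y_a=(1,\dots,1)$, and spread the $x_a$ evenly over $\min(l,D)$ points with a single negative coordinate. The supremum over $I$ is at least $1/l$ times the sum of the absolute sign totals at these points. Khintchine's inequality completes the proof. ∎

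### A.6 Auxiliary Lemmas

**Lemma A.1.**

(a) If $\nu(\mathcal X)=0$ and $t>0$, then $\|\nu\|_{\mathcal F}\le\omega_K(t)\max\{|\nu|/2,\|\nu\|_K/t\}$. Hence $\omega(ct)\le c\,\omega(t)$ for $c\ge1$.

(b) For every $\eta>0$, there are a finite set $S\subset\mathcal X$ and a measurable map $\kappa:\mathcal X\to S$ with $\|\delta_x-\delta_{\kappa(x)}\|_{\mathcal F}\le\eta$ for all $x$. For this set, $\omega\le\omega^S+2\eta$. Moreover, $\omega(t)\to0$ as $t\downarrow0$.

(c) The sequence $lR(l)$ is nondecreasing and subadditive. Thus $lR(l)\le(l+l')R(l')$ for all positive integers $l,l'$. For $s\ge1$,
$$b/(2\sqrt s)\le R(s)\le3\omega(s^{-1/2}).$$

*Proof.* (a) By homogeneity, assume that the maximum equals 1. Adding $(1-|\nu|/2)\delta_{x_0}$ to both the positive and negative parts of $\nu$ expresses it as a difference of two distributions. Now apply the definition of $\omega_K$.

(b) Take a finite $\eta/3$-net of $\mathcal F$. Partition $\mathcal X$ into finitely many measurable cells on which each function of the net varies by at most $\eta/3$, and choose one point from each cell. Composing a feature map on $S$ with $\kappa$ gives $\omega\le\omega^S+2\eta$. The identity kernel gives $\omega^S(t)\le bt\sqrt{|S|}$, which proves the last claim.

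(c) Monotonicity follows by appending a pair with $x_a=y_a$, and subadditivity is the triangle inequality. For the lower bound, repeat a single pair and use $\mathbb E|\sum_{a\le l}\sigma_a|\ge\sqrt{l/2}$. For the upper bound, the random measure in Definition 2.1 satisfies $|\nu|\le2$ and $\mathbb E\|\nu\|_K\le2/\sqrt s$. Apply (a). ∎

**Lemma A.2.** For every $\rho$, we have $\mathbb E\|Y-\rho\|_\square\lesssim R(n)$.

*Proof.* By convexity, it suffices to take $N=1$. Write $X_{ij}$ for the draw at $(i,j)$. We bound the first term in the definition of $\|\cdot\|_\square$, since the second is symmetric.

The maximum over $w$ is attained at a sign vector. By symmetrization, its expectation, before division by $m_1m_2$, is at most
$$\frac2p\,\mathbb E\max_{w\in\{\pm1\}^{m_1}}Z_w,\qquad Z_w=\sum_j\Big\|\sum_iw_i\sigma_{ij}T_{ij}\delta_{X_{ij}}\Big\|_{\mathcal F}.$$
Condition on $T$ and $X$, and put $n_j=\sum_iT_{ij}$. Since every $f\in\mathcal F$ vanishes at $x_0$, Lemma A.1(c) gives
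$$\mathbb E_\sigma Z_w\le\sum_j(n_j+\lceil n\rceil)R(n).$$
Changing one sign $\sigma_{ij}$ changes $Z_w$ by at most $2bT_{ij}$. So $Z_w-\mathbb E_\sigma Z_w$ is sub-Gaussian with variance proxy $b^2\sum_jn_j$, and
$$\mathbb E_\sigma\max_wZ_w\le\sum_j(n_j+\lceil n\rceil)R(n)+b\Big(2m_1\sum_jn_j\Big)^{1/2}.$$
Assumption 5.2 implies $n\ge1$, and $\mathbb En_j=m_1p\ge n$. Taking expectations and normalizing gives the bound $6R(n)+2b\sqrt{2/n}$. This is $O(R(n))$ by Lemma A.1(c). ∎

**Lemma A.3.** For $\rho,\rho'\in\mathcal C(r,\varepsilon)$,
$$\|\rho-\rho'\|_{\rm av}\lesssim r^2\{\|\rho-\rho'\|_\square+\omega(\varepsilon)\}.$$

*Proof.* Put $\Delta=\rho-\rho'$ and $k=80(r+1)$. Apply Theorem 3.2 to both matrices. For $c=1,2$, let $E_c$ be the sum of the two resulting subspaces of $\mathbb R^{m_c}$, and let $\Pi_c$ be the orthogonal projection onto it. Then $\dim E_c\le k$. For every kernel $K$, the entries of $\Pi_1^\perp\Delta\Pi_2^\perp$ have average $K$-norm at most $48\varepsilon$.

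By Auerbach's lemma in the $\ell_1$ norm and the Hahn–Banach theorem, there is a projection onto $E_1$ of the form
$$L_1=\sum_{a\le\dim E_1}u_aw_a^\top,\qquad\|u_a\|_1=\|w_a\|_\infty=1.$$
Define $L_2$ in the same way. The definition of $\|\cdot\|_\square$ gives
$$\|L_1\Delta\|_{\rm av}\le k\|\Delta\|_\square,\qquad\|\Delta L_2^\top\|_{\rm av}\le k\|\Delta\|_\square.$$
Each column of $I-L_c$ has $\ell_1$ norm at most $k+1$. Therefore left multiplication by $I-L_1$, or right multiplication by $(I-L_2)^\top$, increases the entrywise average of any seminorm by a factor of at most $k+1$.

Now write
$$\Delta=L_1\Delta+(I-L_1)\Delta L_2^\top+Z,\qquad Z=(I-L_1)\Delta(I-L_2)^\top.$$
The first two terms contribute at most $k(k+2)\|\Delta\|_\square$ to $\|\Delta\|_{\rm av}$.

The entries of $Z$ have total mass zero and average total variation norm at most $2(k+1)^2$. Since $(I-L_c)\Pi_c=0$, we may replace $\Delta$ by $\Pi_1^\perp\Delta\Pi_2^\perp$ in the formula for $Z$. Its entries thus have average $K$-norm at most $48(k+1)^2\varepsilon$. Lemma A.1(a) gives
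$$\|Z\|_{\rm av}\le49(k+1)^2\omega_K(t)\qquad\text{for every positive }t\ge\varepsilon.$$
Take the infimum over $K$. Then set $t=\varepsilon$, or let $t\downarrow0$ if $\varepsilon=0$. ∎

**Lemma A.4.** There is an absolute constant $C_0$ with the following property. Let $S\subset\mathcal X$ be finite, $t>0$ and $M\ge C_0|S|$. Then there are distributions $P_i,Q_i$ on $S$, for $i\le M$, such that
$$\frac1M\sum_i\|P_i-Q_i\|_{\mathcal F}\ge\frac{\omega^S(t)}4,\qquad\frac1M\sum_i\big(P_i(B)-Q_i(B)\big)^2\le t^2\quad\text{for every event }B.$$

*Proof.* View measures on $S$ as vectors. Let $\mathcal D$ be the compact set of differences $\nu=P-Q$ with $\|\nu\|_{\mathcal F}\ge\omega^S(t)$. The supremum defining each $\omega_K$ on $S$ is attained, so
$$\max_K\min_{\nu\in\mathcal D}\langle K,\nu\nu^\top\rangle\le t^2.$$
Apply the minimax theorem to the correlation matrices and the convex hull of $\{\nu\nu^\top:\nu\in\mathcal D\}$. It gives a finite convex combination $\Sigma=\sum_a\lambda_a\nu_a\nu_a^\top$ with $\nu_a\in\mathcal D$ and $\langle K,\Sigma\rangle\le t^2$ for every $K$.

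We next use the sparsification theorem of de Carli Silva et al. (2016). For positive semidefinite $h\times h$ matrices $C_a$ with sum $C$, it provides weights $y_a\ge0$, of which $O(h)$ are nonzero, such that $C\preceq\sum_ay_aC_a\preceq2C$. Apply it to the block diagonal matrices $\lambda_a\,\mathrm{diag}(\nu_a\nu_a^\top,1)$. We obtain $O(|S|)$ positive weights $\alpha_a$ with
$$1\le\sum_a\alpha_a\le2,\qquad\sum_a\alpha_a\nu_a\nu_a^\top\preceq2\Sigma.$$

Assign $l_a=\lceil M\alpha_a/4\rceil$ indices $i$ to each retained $a$. For those indices, choose distributions with
$$P_i-Q_i=\theta_a\nu_a,\qquad\theta_a=M\alpha_a/(4l_a)\le1.$$
This uses at most $M/2+O(|S|)\le M$ indices when $C_0$ is large enough. For the remaining indices, take $P_i=Q_i$.

The average distance equals $\frac14\sum_a\alpha_a\|\nu_a\|_{\mathcal F}$, which is at least $\omega^S(t)/4$. Since $\theta_a^2\le\theta_a$, we also have
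$$\frac1M\sum_i(P_i-Q_i)(P_i-Q_i)^\top\preceq\Sigma/2.$$
Pair this inequality with the kernel $ff^\top$, where $f=2\cdot1_B-1$ on $S$. It follows that the average of $(P_i(B)-Q_i(B))^2$ is at most $t^2/8$. ∎
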